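\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\sF{{\cal F}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\sE{{\cal E}}
\def\1{{\bf 1}}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1:}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf On Robust Utility Maximization\\[2mm] in Semimartingale Markets}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Pirvu and Haussmann showed that in a Brownian market a correction process can be added to wealth so that one portfolio is optimal at every stopping time. They proved uniqueness for complete markets and asked for all corrections in incomplete ones. We consider semimartingale markets with no unbounded profit with bounded risk, and optimality along a localizing sequence. For continuous prices we find all predictable c\`adl\`ag corrections; in the Brownian model predictability is no restriction. For prices with jumps we prove that exactly one correction is predictable and of finite variation. Here the utility is $C^3$, its relative risk aversion lies between positive constants, and a local moment condition holds. In both results the marginal value of initial wealth is required not to depend on the horizon, which is automatic if some continuous asset moves from the start. If the lower bound on risk aversion exceeds one, the moment condition is void and localization is unnecessary.

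\section{Introduction}

The theory of optimal investment, from Merton \cite{Mer} to the duality of Kramkov and Schachermayer \cite{KS}, takes the horizon as given. An agent who is made to leave the market at an earlier stopping time will in general find that she has held the wrong portfolio. Logarithmic utility is the familiar exception. For other preferences one may ask how the problem should be modified so that a single portfolio serves all horizons.

Choulli and Stricker \cite{CS} and Choulli, Stricker and Li \cite{CSL} studied this question for exponential and power utility in semimartingale models, by means of minimal Hellinger martingale measures. Choulli, Ma and Morlais \cite{CMM} treated horizon-unbiased exponential hedging. A related approach lets the utility function itself evolve, as in Henderson and Hobson \cite{HH} and Musiela and Zariphopoulou \cite{MZ}. Choulli and Ma \cite{CM} described the forward utilities of power and logarithmic type for locally bounded prices, under an assumption which keeps the optimal portfolio away from the solvency constraint.

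Pirvu and Haussmann \cite{PH} kept a general utility $U$ fixed and added a process $V$ to wealth. In a Brownian market with bounded coefficients they gave an explicit $V$ of finite variation. They proved that it is unique, up to gains from trade, when the market is complete. For incomplete markets they proved existence and left the description of all corrections open.

These results thus cover either special utilities or continuous prices. In both situations the relevant pricing density can be found without knowing the agent's wealth. For a general utility and discontinuous prices this is no longer so. The price of jump risk depends on current wealth, which in turn depends on past prices of risk, and the correction has to be obtained from a nonlinear forward equation.

Our main result, Theorem \ref{main}, solves this problem. We assume no unbounded profit with bounded risk, a $C^3$ utility with relative risk aversion in $[r,\bar r]\subset(0,\infty)$, and a local moment condition. That condition is void for $r>1$ and is necessary already for constant risk aversion $r$. We prove that there is exactly one predictable correction of finite variation. The market may be incomplete, jumps may be unbounded or occur at predictable times, and the solvency constraint may bind. Optimality holds along a localizing sequence. It holds for all stopping times if $U$ is bounded above, or under a boundedness condition on the market which is suited to L\'evy models. Uniqueness requires that the marginal value of initial wealth be the same for all horizons. This normalization cannot be omitted in general, but it is automatic in the model of \cite{PH}.

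For continuous prices no bounds on risk aversion are needed, and Theorem \ref{cont} lists all predictable corrections. This answers the question of \cite{PH} for c\`adl\`ag corrections, in the local sense for every utility considered here and in the global sense for those bounded above. We also show that the link found in \cite{PH} between prudence and the sign of $V$ persists under the assumptions of Theorem \ref{main}.

Maximizing a local expected utility, written in terms of the characteristics, is an idea of Kallsen \cite{Kal99}; see also Karatzas and Kardaras \cite{KK} and Nutz \cite{Nutz}. \v{C}ern\'y and Ruf \cite{CR} proved existence and integrability of the maximizer for a given predictable local utility. Our Lemmas \ref{local} and \ref{frozen} are variants of these results with one more variable, the jump of the correction, and our a priori bound uses the same decomposition as theirs. Two-sided bounds on risk aversion were used for sensitivity analysis by Kramkov and S\^{\i}rbu \cite{KSi}. The new step is Lemma \ref{lip}: after finitely many jumps have been set aside, the dynamics of marginal utility are locally Lipschitz in wealth, even when the constraint binds.

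Section 2 describes the model and Section 3 the objective. Section 4 gives a criterion for robustness. Sections 5 and 6 solve the problem for continuous and for general prices, and Section 7 determines the sign of the correction. The lemmas are proved in the Appendix.

\section{Model Description}

\subsection{Financial Market}

The filtration $(\sF_t)_{0\le t\le T}$ satisfies the usual conditions and $\sF_0$ is trivial. There is a bond with constant price and there are $d$ stocks, whose prices form a semimartingale $S$. We write $H\bullet X$ for integrals, $\sE$ for the stochastic exponential, $S^c$ for the continuous martingale part, and $\lambda z$ for scalar products. A localizing sequence $(T_n)$ is increasing and equals $T$ for large $n$, almost surely. A c\`adl\`ag process is locally integrable if the running maximum of its absolute value is. Recall that predictable c\`adl\`ag processes are locally bounded.

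Let $h(z)=z\1_{\{|z|\le1\}}$. We write the characteristics of $S$ relative to $h$ as $(b,\Sigma,\nu)\,dA$, with $A$ predictable and increasing \cite[II.2.9]{JS}, and put $a=\Delta A$. It is convenient to record jumps of size zero at the times when $a>0$. Thus
$$\mu=\sum_t\1_{\{\Delta S_t\ne0\ {\rm or}\ a_t>0\}}\,\delta_{(t,\Delta S_t)},$$
$\nu_t(dz)\,dA_t$ is the compensator of $\mu$, and $\tilde\mu$ is the compensated measure. On $\{a=0\}$, $\nu$ is a L\'evy measure. On $\{a>0\}$, $a\nu$ is the conditional law of $\Delta S$, $b=\int h\,d\nu$ and $\Sigma=0$. For predictable objects ``a.e.'' refers to $\P\otimes A$, and predictable selections are made up to null sets by the measurable selection theorem.

We use two standard facts. A predictable $\lambda$ is $S$-integrable if and only if
\begin{equation}\label{crit}
\lambda\Sigma\lambda+\int 1\wedge(\lambda z)^2\,d\nu+\Big|\lambda b+\int(\lambda z\1_{\{|\lambda z|\le1\}}-\lambda h)\,d\nu\Big|
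\end{equation}
is pathwise $A$-integrable \cite[III.6.30]{JS}. A semimartingale with jumps bounded below, and with characteristics absolutely continuous with respect to $A$, is a local supermartingale (local martingale) if and only if its drift rate exists and is nonpositive (zero) a.e.\ \cite{Kal04,KK}.

\subsection{Portfolio and wealth processes}

A portfolio is a predictable $S$-integrable process $\pi$. Its gains process is $\pi\bullet S$, and $X^{x,\pi}=x+\pi\bullet S$. A {\it fund} is a process $X=X^{1,\pi}$ with $X>0$ and $X_->0$. A {\it deflator} is a strictly positive c\`adl\`ag process $Z$ such that $ZX$ is a supermartingale for every fund $X$.

\medskip\noindent{\it Standing Assumption.} A deflator exists.\medskip

This is equivalent to no unbounded profit with bounded risk \cite{KK}. It implies that a nonnegative gains process $\xi$ vanishes, since $1+n\xi$ is a fund for all $n$. A predictable gains process of finite variation vanishes too, because its variation is again a gains process.

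The next condition is assumed only where we say so.
\begin{description}
\item[(N)] Some continuous gains process $G$ satisfies $[G]_t>0$ for all $t>0$.
\end{description}

\subsection{Utility Function}

The utility $U:(0,\infty)\to\mathbb R$ is $C^3$, with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Let $I$ be the inverse of $U'$, and let
$$R(c)=-\frac{cU''(c)}{U'(c)},\qquad P(c)=-\frac{cU'''(c)}{U''(c)},\qquad F(y)=\tfrac12I''(y)y^2+I'(y)y .$$
Here $R$ is the relative risk aversion and $P$ is the relative prudence \cite{Kim}.

\section{Objective}

Fix the initial wealth $x>0$. A {\it pair} $(V,\hat\pi)$ consists of an adapted c\`adl\`ag process $V$ with $V_0=0$ and a portfolio $\hat\pi$, such that the corrected wealth
$$C=X^{x,\hat\pi}+V$$
satisfies $C>0$ and $C_->0$. We always write $Y=U'(C)$. For a stopping time $\tau\le T$, let ${\cal A}_V(x',\tau)$ be the set of portfolios $\pi$ with $X^{x',\pi}+V>0$ on $[0,\tau]$ and $\E\,U^-(X^{x',\pi}_\tau+V_\tau)<\infty$.

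\begin{definition}
The pair is {\em robust up to} the stopping time $\rho$ if, for every stopping time $\tau\le\rho$, $U(C_\tau)$ is integrable and
\begin{equation}\label{rob}
\E\,U(X^{x',\pi}_\tau+V_\tau)\le\E\,U(C_\tau)+U'(x)(x'-x),\qquad\pi\in{\cal A}_V(x',\tau),
\end{equation}
holds for $x'=x$. It is {\em strongly robust up to} $\rho$ if \eqref{rob} holds for all $x'>0$. We omit ``up to $\rho$'' when $\rho=T$. We say {\em locally} when the property holds up to each member of a localizing sequence.
\end{definition}

Robustness says that $\hat\pi$ is optimal at every horizon. Strong robustness adds that the marginal value of initial wealth is $U'(x)$ at every horizon, as it is at $\tau=0$. We want to find the pairs with these properties.

\begin{remark}\rm
Uniqueness cannot hold for robust pairs in every market. In a finite arbitrage-free model with one trading period ending at $T$, every $V=v\1_{\{t=T\}}$ with constant $v>-x$ belongs to a robust pair.
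\end{remark}

Call a fund $\hat X$ a {\it reference fund} of the pair if $\log(C/\hat X)$ is locally bounded.

\begin{lemma}\label{ref}
If $V$ is predictable, then $w=C_-+\Delta V$ is strictly positive and $\hat X=\sE((\hat\pi/w)\bullet S)$ is a reference fund.
\end{lemma}
\pf{Proof} Given in the Appendix.\epf

\section{The robustness criterion}

\begin{theorem}\label{char}
Let $(V,\hat\pi)$ be a pair with a reference fund $\hat X$.
\begin{description}
\item[(a)] The pair is locally strongly robust if and only if
\begin{equation}\label{foc}
\begin{array}{c}Y\mbox{ is a deflator},\quad Y\hat X\mbox{ is a local martingale},\\ U^+(C)\mbox{ is locally integrable}.\end{array}
\end{equation}
\item[(b)] If \eqref{foc} holds and $U^+(C)$ is of class (D), the pair is strongly robust.
\item[(c)] Under (N), local robustness implies \eqref{foc}.
\end{description}
\end{theorem}

For necessity we need a first order condition.

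\begin{lemma}\label{first}
Suppose that the pair is robust up to $\rho$ and that $\log(C/\hat X)$ is bounded on $[0,\rho]$. Let $\tau\le\rho$, and let $\xi=\xi_0+\pi\bullet S$ be such that $\xi/\hat X$ is bounded below on $[0,\tau]$. Then $Y_\tau\hat X_\tau$ is integrable. Moreover $\E[Y_\tau\xi_\tau]\le U'(x)\xi_0$, provided that $\xi_0=0$ or that the pair is strongly robust up to $\rho$.
\end{lemma}
\pf{Proof} Given in the Appendix.\epf

\pf{Proof of Theorem \ref{char}}
Assume \eqref{foc}. Choose a localizing sequence such that, on $[0,T_n]$, $C\le M_n\hat X$ for a constant $M_n$, $Y\hat X$ is a martingale, and $U^+(C)$ has an integrable maximum. Let $\pi\in{\cal A}_V(x',\tau)$, $\xi=X^{x',\pi}-X^{x,\hat\pi}$ and $\tau_n=\tau\wedge T_n$. Since $\xi>-C$ on $[0,\tau]$, the process $\xi+(M_n+1)\hat X$ stopped at $\tau_n$ is a positive multiple of a fund. Hence
\begin{equation}\label{budget}
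\E[Y_{\tau_n}\xi_{\tau_n}]\le U'(x)(x'-x).
\end{equation}
Concavity gives $U(C+\xi)\le U(C)+Y\xi$ and $U(C)\ge U(1)-Y$. So the pair is strongly robust up to $T_n$.

For $c\ge2$ we have $cU'(c)\le2(U(c)-U(1))$. Thus for each $\epsilon>0$ there is a constant $\kappa_\epsilon$ with $YC\le\epsilon Y+\kappa_\epsilon+2U^+(C)$. As $\E Y_\tau\le U'(x)$, the process $YC$ is of class (D) whenever $U^+(C)$ is. Fatou's lemma then lets $n\to\infty$ in \eqref{budget}, and (b) follows.

Now let the pair be robust up to $\rho$, with $\log(C/\hat X)$ bounded on $[0,\rho]$, and put $L=Y\hat X$. We first show that $L^\rho$ is a martingale. If the pair is strongly robust up to $\rho$, Lemma \ref{first} with $\xi=\pm\hat X$ gives $\E L_\tau=L_0$ for all $\tau\le\rho$, which is enough.

Under (N) we use instead the fund $X=\sE(\hat X_-^{-1}\bullet\hat X+G)$. The process $D=X/\hat X-1$ is continuous, and it is not identically zero on any interval $[0,t]$, $t>0$. After further localization it is bounded on $[0,\rho]$. Let $\sigma\le\tau\le\rho$. Holding $X$ until $\sigma$, switching into $\hat X$, and subtracting $\hat X$ produces the gains process $D^\sigma\hat X$. Lemma \ref{first} applies to it with both signs, so $\E[L_\tau D_\sigma]=0$. Using this for $\sigma$ and for $\tau\1_B+\sigma\1_{B^c}$, $B\in\sF_\sigma$, in place of $\tau$, we get
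$$\E[L_\tau|\sF_\sigma]=L_\sigma\quad\mbox{on }\{D_\sigma\ne0\}.$$
Either $\tau=0$ a.s.\ or $\tau>0$ a.s. In the second case take $\sigma_j=\tau\wedge\inf\{t:|D_t|>1/j\}$. Then $\sigma_j\downarrow0$ and $D_{\sigma_j}\ne0$ for large $j$. Backward martingale convergence gives $\E L_\tau=L_0$ again.

It remains to show that $Y$ is a deflator. Let $X$ be any fund, $\sigma\le\tau\le\rho$ and $B\in\sF_\sigma$. Let $X'$ follow $\hat X$, except that on $B$ it switches into $X$ at time $\sigma$. Lemma \ref{first} with $\xi=X'-\hat X$ yields
$$\E[\1_B\hat X_\sigma Y_\tau X_\tau/X_\sigma]\le\E[\1_BL_\tau]=\E[\1_B\hat X_\sigma Y_\sigma].$$
So $YX$ is a positive local supermartingale, hence a supermartingale. Finally, stopping when $C$ first exceeds $n$ shows that $U^+(C)$ is locally integrable.\epf

\section{The continuous market solution}

Let $S$ be continuous. The Standing Assumption gives $dS=dM+d\langle M\rangle\tilde\lambda$, where $M=S^c$ and $\tilde\lambda$ is $M$-integrable \cite{KK}.

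\begin{theorem}\label{cont}
A pair with predictable $V$ is locally strongly robust if and only if $C=I(Y)$ with $Y=U'(x)\sE(L-\tilde\lambda\bullet M)$, for some continuous local martingale $L$ with $L_0=0$ and $\langle L,M\rangle=0$. Equivalently, with this $Y$,
\begin{equation}\label{all}
\begin{split}
V={}&F(Y)\bullet\langle\tilde\lambda\bullet M\rangle+\tfrac12\big(I''(Y)Y^2\big)\bullet\langle L\rangle\\
&+\big(I'(Y)Y\big)\bullet L-\big(\hat\pi+I'(Y)Y\tilde\lambda\big)\bullet S .
\end{split}
\end{equation}
Exactly one of these processes has finite variation. It is obtained for $L=0$ and $\hat\pi=-I'(Y)Y\tilde\lambda$. Under (N) the word ``strongly'' may be deleted.
\end{theorem}

\pf{Proof} Since $C$ is predictable, $\log C$ is locally bounded and $\hat X=1$ is a reference fund. So \eqref{foc} says that $Y$ is a deflator and a local martingale. Being predictable, it is then continuous. A positive local martingale $Y$ is a deflator if and only if $YS$ is a local martingale. One direction is integration by parts; for the other use the funds $1\pm\epsilon(S^i-S_0^i)$, suitably stopped. This gives the form of $Y$, and It\^o's formula for $I(Y)$ gives \eqref{all}.

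If $V$ has finite variation, its martingale part vanishes. Since $L$ is orthogonal to $M$ and $I'<0$, this forces $L=0$. The last term of \eqref{all} is then a continuous gains process of finite variation, so it vanishes. The final assertion is Theorem \ref{char}(c).\epf

\begin{remark}\rm
In \cite{PH} the filtration is generated by a Brownian motion $W$ and the volatility matrix $\sigma$ has full rank. All adapted c\`adl\`ag processes are predictable, and (N) holds. Hence \eqref{all}, with $L=\vartheta\bullet W$ and $\sigma\vartheta=0$, lists {\it all} locally robust pairs. By Theorem \ref{char}(b), those with $U^+(C)$ of class (D) are robust. This covers the whole list if $U$ is bounded above.

The admissible class of \cite{PH} contains ours (see their Remark 3.1). So every pair which is optimal at all horizons in their sense, with finite expected utility, is on the list. In particular their process $V_x$ is the only c\`adl\`ag correction of finite variation with $\inf C>0$, in incomplete as well as complete markets.
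\end{remark}

\section{The general market solution}

Now $S$ is an arbitrary semimartingale. We assume that
\begin{equation}\label{rra}
0<r\le R(c)\le\bar r<\infty\qquad\mbox{for all }c>0,
\end{equation}
and, with $\psi(z)=\int_1^z(1-s^{-1/r})\,ds$, that
\begin{equation}\label{mom}
\psi(Z)\mbox{ is locally integrable for some deflator }Z.
\end{equation}
For $r>1$ every deflator satisfies \eqref{mom}. For $r=1$ it asks for local integrability of $\log Z$, and for $r<1$ of $Z^{1-1/r}$. The letter $\kappa$ denotes finite positive constants which depend only on $U$, $r$, $\bar r$ and $d$, and may change from line to line.

We begin with a problem at a fixed $(\omega,t)$ and a fixed wealth level $c$. A control is $\theta=(v,\lambda)\in\mathbb R\times\mathbb R^d$, where $v=0$ is imposed if $a=0$. It stands for holding $c\lambda$ shares and receiving the lump sum $cv$, so that the relative jump of wealth is $u_\theta(z)=v+\lambda z$. Let
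$$\Theta=\{\theta:1+u_\theta\ge0\ \ \nu\mbox{-a.e.}\},$$
$$f_c(u)=\frac{U(c(1+u))-U(c)}{cU'(c)},\qquad g(u)=\int_0^u(1+s)^{-r}ds,$$
and
\begin{equation}\label{ham}
H_c(\theta)=\lambda b-\tfrac12R(c)\lambda\Sigma\lambda+\int[f_c(u_\theta)-v-\lambda h]\,d\nu .
\end{equation}
Let $H^*$ be given by \eqref{ham} with $(r,g)$ in place of $(R(c),f_c)$. For $\theta\in\Theta$, $H^*(\theta/2)$ is well defined in $(-\infty,\infty]$. We measure the investment opportunities by
$$K=1+2\sup_{\theta\in\Theta}H^*(\theta/2),\qquad\Lambda=K\bullet A .$$

\begin{lemma}\label{local}
We have $\Lambda_T<\infty$ a.s. For a.e.\ $(\omega,t)$ and all $c>0$, $H_c$ attains its maximum on $\Theta$. Let $\theta=(v,\lambda)$ be a maximizer and $u=u_\theta$. Then $1+v>0$, and $1+u>0$ $\nu$-a.e. Put $y=f_c'(u)$, $\eta=R(c)\lambda$ and
\begin{equation}\label{ell}
\ell(\theta')=\lambda'b-\eta\Sigma\lambda'+\int(yu_{\theta'}-v'-\lambda'h)\,d\nu,\qquad k=\ell(\theta).
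\end{equation}
For $\theta'\in\Theta$ the integral converges absolutely, and
\begin{equation}\label{var}
\ell(\theta')\le k,\qquad k\ge0,\qquad k=\int(1-y)\,d\nu\ \mbox{ if }a>0.
\end{equation}
With $\beta=\lambda b+\int(u\1_{\{|u|\le1/2\}}-v-\lambda h)\,d\nu$ we have
\begin{equation}\label{bound}
k+|\beta|+\lambda\Sigma\lambda+\int\big[1\wedge u^2+y(2+u)\1_{\{|u|>1/2\}}\big]d\nu\le\kappa K .
\end{equation}
\end{lemma}
\pf{Proof} Given in the Appendix.\epf

For a positive predictable process $c$, choose a predictable maximizer of $H_c$ and define
$$N(c)=-\eta\bullet S^c+(y-1)*\tilde\mu-k\bullet A .$$
The integrals exist, since \eqref{bound} gives $\int(y-1)^2\wedge|y-1|\,d\nu\le\kappa K$. By \eqref{var}, $\Delta N(c)=y(\Delta S)-1>-1$. Lemma \ref{lip} below, with $c_1=c_2$, shows that the choice of maximizer does not matter.

\begin{theorem}\label{main}
Assume \eqref{rra} and \eqref{mom}.
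\begin{description}
\item[(a)] Exactly one predictable process $V$ of finite variation belongs to a locally strongly robust pair $(V,\hat\pi)$, and the gains $\hat\pi\bullet S$ are unique too. Under (N), uniqueness holds among locally robust pairs with predictable $V$ of finite variation.
\item[(b)] The pair is obtained from the unique solution of
\begin{equation}\label{sde}
Y=U'(x)\,\sE\big(N(I(Y_-))\big)
\end{equation}
by setting $C=I(Y)$, $\hat\pi=C_-\lambda$ and $V=C-X^{x,\hat\pi}$, where $(v,\lambda)$ maximizes $H_{C_-}$.
\item[(c)] The pair is strongly robust, without localization, if $U$ is bounded above, and in particular if $r>1$. The same holds if $r<1\wedge\inf R$ and $\Lambda_T$ is bounded.
\end{description}
\end{theorem}

Three more lemmas prepare the proof.

\begin{lemma}\label{frozen}
For every positive predictable $c$, the process $\lambda$ is $S$-integrable and $\sE(N(c))$ is a deflator. If $\lambda/(1+v)$ is $S$-integrable, then the product $\sE(N(c))\,\sE\big(\frac{\lambda}{1+v}\bullet S\big)$ is a local martingale.
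\end{lemma}

\begin{lemma}\label{lip}
There is a predictable set $\Gamma=\Gamma(\omega,t)\subset\mathbb R^d$, not depending on $c$, such that $\nu(\Gamma)\le\kappa K$ and every maximizer satisfies $|u|\le1/2$ off $\Gamma$. Put $m=-k-\int_\Gamma(y-1)\,d\nu$. For each $n$ there is a constant $\kappa_n$ such that maximizers for $c_1,c_2\in[1/n,n]$ satisfy
\begin{gather*}
(\eta_1-\eta_2)\Sigma(\eta_1-\eta_2)+\int_{\Gamma^c}(y_1-y_2)^2d\nu\le\kappa_nK|c_1-c_2|^2,\\
|m_1-m_2|\le\kappa_nK|c_1-c_2| .
\end{gather*}
\end{lemma}

\begin{lemma}\label{solve}
Equation \eqref{sde} has exactly one adapted c\`adl\`ag solution with $Y>0$ and $Y_->0$.
\end{lemma}
\pf{Proofs} Given in the Appendix.\epf

\pf{Proof of Theorem \ref{main}}
{\it Existence.} Define the pair as in (b) and put $c=C_-$. The process $C=I(Y)$ is a semimartingale. Its continuous martingale part is $-(I'(Y_-)Y_-\eta)\bullet S^c=\hat\pi\bullet S^c$. From $Y=Y_-y(\Delta S)=U'(c(1+u(\Delta S)))$ we get $\Delta C=cv+\hat\pi\Delta S$. Thus $V=V_-+cv$ is a predictable semimartingale without continuous martingale part, so it has finite variation.

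The reference fund of Lemma \ref{ref} is $\hat X=\sE(\frac\lambda{1+v}\bullet S)$. Lemma \ref{frozen} gives the first two conditions in \eqref{foc}. The functions $g$ and $\psi$ are conjugate, so that
\begin{equation}\label{fen}
g(u)\le\psi(z)+zu,\qquad u\ge-1,\ z>0 .
\end{equation}
Since $f_1\le g$ by \eqref{rra}, we have $U(C)\le U(1)+U'(1)(\psi(Z)+ZC)$. The right side is locally integrable, because $C/\hat X$ is locally bounded and $Z\hat X$ is a supermartingale. Now Theorem \ref{char}(a) applies.

{\it Uniqueness.} Let $(V,\hat\pi)$ be any pair as in (a). It satisfies \eqref{foc} with the fund $\hat X$ of Lemma \ref{ref}. At a predictable time with $a=0$ we have $\Delta S=0$. The jump of the local martingale $Y\hat X$ is then known in advance, so it is zero, and hence $\Delta V=0$. Therefore, with $c=C_-$, the process $\theta=(v,\lambda)=(\Delta V/c,\hat\pi/c)$ lies in $\Theta$ a.e., with $1+v>0$ and $1+u_\theta>0$ $\nu$-a.e. Define $y$, $\eta$ and $\ell$ from $\theta$ as in Lemma \ref{local}.

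Write $Y=Y_0\sE(N)$. Then $N$ is a local supermartingale with continuous martingale part $-\eta\bullet S^c$, jumps $y(\Delta S)-1$, and some compensator $-B$. Let $\sE(G)$, $G=\lambda'\bullet S$, be a fund. By Yor's formula $N+G+[N,G]$ is a local supermartingale. So $G+[N,G]$ is special, its compensator is $\ell(0,\lambda')\bullet A$, and $B-\ell(0,\lambda')\bullet A$ is increasing. For the fund $\hat X$ this difference vanishes. Thus
$$B=k\bullet A\ \mbox{ with }\ k:=\ell\big(0,\tfrac\lambda{1+v}\big),\qquad\mbox{and}\qquad\ell(0,\lambda')\le k\ \mbox{ a.e.}$$
On $\{a>0\}$ we have $\Delta B=a\int(1-y)\,d\nu$, that is $\ell(1,0)=-k$. Consequently $\ell(\theta)=(1+v)k-vk=k$.

Let $\theta^*$ be a predictable maximizer of $H_c$. Take $\lambda'=\lambda^*/(1+v^*)$ where this has norm at most $j$, and $\lambda'=0$ elsewhere, and let $j\to\infty$. We obtain $\ell(\theta^*)\le(1+v^*)k-v^*k=k$. By concavity,
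$$H_c(\theta)\ge H_c(\theta^*)+\ell(\theta)-\ell(\theta^*)\ge H_c(\theta^*).$$
So $\theta$ is a maximizer, $N=N(c)$, and $Y$ solves \eqref{sde}. By Lemma \ref{solve}, $C$ is unique. Two corrections with the same $C$ differ by a predictable gains process of finite variation, which is zero.

{\it Proof of (c).} By Theorem \ref{char}(b) we need $U^+(C)$ to be of class (D). This is clear if $U$ is bounded above. In the other case let $p=1-r$. Then $U^+(c)\le\kappa(1+c^{p'})$ for some $p'\in(0,p)$, so it suffices to bound $\E C_\tau^p$ uniformly in $\tau$. From
$$K\ge H^*(\theta/2)=\tfrac12\beta-\tfrac r8\lambda\Sigma\lambda+\int\big[g(u/2)-\tfrac u2\1_{\{|u|\le1/2\}}\big]d\nu$$
and \eqref{bound} we get $\int_{\{|u|>1/2\}}(1+u)^pd\nu\le\kappa K$.

The function $l\mapsto\log I(e^l)$ is Lipschitz. Mollifying it, we find a smooth $\Psi$ with $I^p/\kappa\le\Psi\le\kappa I^p$ and $|s\Psi'(s)|+|s^2\Psi''(s)|\le\kappa\Psi(s)$. With $s=Y_-$, the drift rate of $\Psi(Y)$ is
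$$-s\Psi'(s)k+\tfrac12s^2\Psi''(s)\eta\Sigma\eta+\int[\Psi(sy)-\Psi(s)-s\Psi'(s)(y-1)]\,d\nu .$$
The integrand is bounded in absolute value by $\kappa\Psi(s)u^2$ for $|u|\le1/2$, and by $\kappa\Psi(s)((1+u)^p+1+y)$ otherwise. So the drift rate is at most $\kappa K\Psi(Y_-)$. Hence $\Psi(Y)/\sE(\kappa\Lambda)$ is a supermartingale, and $\E\Psi(Y_\tau)\le\Psi(Y_0)\exp(\kappa\|\Lambda_T\|_\infty)$.\epf

\begin{remark}\rm
Condition \eqref{mom} cannot be weakened for the class \eqref{rra}. Let $U'(c)=c^{-r}$, and suppose that a locally strongly robust pair with predictable $V$ exists. Then $\psi(Y)\le\kappa(1+Y+U^+(C))$, so \eqref{foc} gives \eqref{mom} with $Z=Y$.
\end{remark}

\begin{remark}\rm
Take $A_t=t$. In the model of \cite{PH}, $K=1+\|\tilde\theta\|^2/r$, where $\tilde\theta$ is the bounded market price of risk. In an exponential L\'evy model $K$ is a constant, which is finite under \eqref{mom}. In both cases $\Lambda_T$ is bounded.
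\end{remark}

\section{The consumption and the premium}

In \cite{PH} the decreasing part of $V$ is interpreted as consumption and the increasing part as an insurance premium. For Brownian prices the sign of $dV$ is that of $P-2R$. The same threshold is known from saving problems with two dates; see Gollier \cite{Gol}.

\begin{theorem}\label{sign}
Assume \eqref{rra} and \eqref{mom}, and let $V$ be the process of Theorem \ref{main}. On $\{a>0\}$, $\Delta V=C_-v$. On $\{a=0\}$, with $R$ and $P$ evaluated at $C_-$,
\begin{equation}\label{dV}
dV=\frac{C_-}R\Big[(1-R)k+\tfrac12R(P-2R)\lambda\Sigma\lambda+\int\big(y(1+Ru)-1\big)d\nu\Big]dA .
\end{equation}
If $P\le2R$ on $(0,\infty)$, then $V$ is nonincreasing. If $P\ge2R$ on $(0,\infty)$, then $V$ is nondecreasing.
\end{theorem}

\pf{Proof} The jumps were found above. On $\{a=0\}$, It\^o's formula for $Y=U'(C)$ identifies the compensator of $N(C_-)$:
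$$-k\,dA=-\frac R{C_-}\,dV+\Big[-R\lambda b+\tfrac12RP\lambda\Sigma\lambda+\int(y-1+R\lambda h)\,d\nu\Big]dA .$$
Eliminating $\lambda b$ by means of $k=\ell(\theta)$ gives \eqref{dV}.

The function $J=1/U'$ satisfies $J(0+)=0$, $cJ'/J=R$ and $c^2J''/J=R(2R-P)$. Suppose $P\le2R$. Then $J$ is convex, whence $R\ge1$. The function $j(u)=J(C_-(1+u))/J(C_-)$ equals $1/y$ and satisfies $j(u)\ge1+Ru$. So all three terms in \eqref{dV} are nonpositive.

On $\{a>0\}$, \eqref{ell} and \eqref{var} give $a\int y\,d\nu=1-ak$ and $a\int y(1+u)\,d\nu=1+v$. Integrating $j(u)\ge j(v)+j'(v)(u-v)$ against $ay\,d\nu$ yields
$$1\ge j(v)+ak\,[(1+v)j'(v)-j(v)]\ge j(v),$$
so $v\le0$. If $P\ge2R$, all these inequalities are reversed.\epf

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{ref}:}
If $\{w\le0\}$ were not evanescent, it would contain the graph of a predictable time $\sigma$ with $\P(\sigma\le T)>0$. There $\hat\pi\Delta S=C-w>0$, so trading at $\sigma$ alone would give nonnegative, nonzero gains. Thus $w>0$. Each path has only finitely many times with $w<C_-/2$, and
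$$1/w\le2/C_-+\sum_{s\le\cdot}w_s^{-1}\1_{\{w_s<C_{s-}/2\}}.$$
So $1/w$ is locally bounded and $\hat X$ is well defined. It is a fund, as $\hat X/\hat X_-=C/w>0$. The process $\log(C/\hat X)=\log(w/\hat X_-)$ is c\`adl\`ag and predictable, hence locally bounded.\hfill$\diamond$

\bigskip\noindent{\bf Proof of Lemma \ref{first}:}
Let $\hat X/M\le C\le M\hat X$ and $\xi\ge-(M-1)\hat X$ on $[0,\tau]$. For $\alpha\in(0,1]$ put $\zeta=\xi+\alpha(1-\hat X)$. Then $\zeta_0=\xi_0$ and $\zeta\ge\alpha-M^2C$. For small $\epsilon>0$ we have $C+\epsilon\zeta\ge C/2$ on $[0,\tau]$.

The quotient $[U(C_\tau+\epsilon\zeta_\tau)-U(C_\tau)]/\epsilon$ is nonnegative on $\{\zeta_\tau\ge0\}$. On the complement $C_\tau>c_0:=\alpha/M^2$, and the quotient is at least
$$-M^2C_\tau U'(C_\tau/2)\ge-4M^2\big(U(C_\tau)-U(c_0/4)\big),$$
which is integrable. So the perturbed portfolio is admissible. By \eqref{rob} and Fatou's lemma, $Y_\tau\zeta_\tau$ is integrable with mean at most $U'(x)\xi_0$.

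The case $\xi=0$ shows that $Y_\tau(1-\hat X_\tau)$ is integrable. As $Y_\tau$ is bounded on $\{1/2\le\hat X_\tau\le2\}$, both $Y_\tau$ and $Y_\tau\hat X_\tau$ are integrable. Let $\alpha\downarrow0$.\hfill$\diamond$

\bigskip\noindent{\bf Proof of Lemma \ref{local}:}
{\it Step 1: no immediate arbitrage.} As in \cite{KK}, for a.e.\ $(\omega,t)$ and all $\lambda$,
\begin{equation}\label{na}
\begin{array}{c}\lambda\Sigma\lambda=0,\quad\lambda z\ge0\ \ \nu\mbox{-a.e.},\quad\lambda b\ge\int\lambda h\,d\nu\\[1mm]
\Longrightarrow\quad\lambda z=0\ \ \nu\mbox{-a.e.},\quad\lambda b=0.\end{array}
\end{equation}
Otherwise a bounded predictable selection would have increasing, nonzero gains. On $\{a>0\}$ the first and third hypotheses are automatic. In particular, $1+u_\theta>0$ $\nu$-a.e.\ implies $1+v>0$.

{\it Step 2: $\Lambda_T<\infty$.} Write the deflator of \eqref{mom} as $Z=Z_0\sE(N^0)$, and let $-B$ be the compensator of $N^0$. The increasing process
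$$D=\tfrac1{2r}[N^0]^c+\sum\psi(1+\Delta N^0)$$
is locally integrable. Indeed $\log Z_-$ is locally bounded, so $\psi(Z/Z_-)$ is locally dominated by a multiple of $1+Z+\psi(Z)$. Let $D^p$ be the compensator of $D$, and let $\theta$ be a bounded predictable process with values in $\frac12\Theta$.

On $\{a=0\}$ put $G=(\lambda\1_{\{a=0\}})\bullet S$ and $J=G-\frac r2[G]^c+\sum(g(\Delta G)-\Delta G)$. By \eqref{fen}, and by completing the square in the continuous brackets,
$$(N^0+G+[N^0,G])-N^0+D-J$$
is increasing. The term in parentheses is a local supermartingale, and the jumps of $J$ are bounded below. Hence $J$ is special, and taking compensators gives $H^*(\theta)\,dA\le dB+dD^p$ on $\{a=0\}$.

At a predictable time with $a>0$ we have $1+v>0$. By the deflator property, the conditional mean of $(1+\Delta N^0)(1+u_\theta(\Delta S))$ is at most $1+v$. Taking conditional means in \eqref{fen} with $z=1+\Delta N^0$ gives $aH^*(\theta)\le\Delta B+\Delta D^p$.

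Now select such processes $\theta$ for which $H^*(\theta)$ is nonnegative and approaches its supremum. Fatou's lemma gives $\Lambda_T\le A_T+2(B_T+D_T^p)$.

{\it Step 3: a maximizer exists.} Fix $(\omega,t)$ with \eqref{na} and $K<\infty$. By \eqref{rra}, $f_c'(s)$ lies between $(1+s)^{-r}$ and $(1+s)^{-\bar r}$. Thus $f_c(u)\le g(u)\le2g(u/2)$. So $H_c$ is well defined and concave on the closed convex set $\Theta$, and $H_c\le K$.

It is also upper semicontinuous, by Fatou's lemma. Indeed, for $|z|\le1$ the integrand is nonpositive. For $|z|>1$, take a basis $\theta^i\in\frac12\Theta$ of the span of $\Theta$. On bounded subsets of $\Theta$, $u_\theta$ is dominated by a multiple of $\sum_i(2+u_{\theta^i})$. Since $g$ is subadditive on $[0,\infty)$ and $H^*(\theta^i)<\infty$, this gives an integrable majorant.

A proper upper semicontinuous concave function attains its supremum if it is constant in every direction of recession \cite[Theorem 27.1]{Roc}. Let $H_c(s\theta)\ge0$ for all $s>0$. Then $u_\theta\ge0$ $\nu$-a.e., and $f_c(su_\theta)/s\downarrow0$ as $s\to\infty$. Monotone convergence gives $\lambda\Sigma\lambda=0$ and $\lambda b\ge\int(v+\lambda h)\,d\nu$. If $a>0$, this says $v\le0$, so $\lambda z\ge-v\ge0$. In either case \eqref{na} yields $\lambda z=0$ $\nu$-a.e., $\lambda b=0$ and $v=0$. So $H_c$ is constant in the direction $\theta$.

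{\it Step 4: first order conditions.} Let $\theta$ be a maximizer, $\theta'\in\Theta$ and $0\le s<1$. Then $H_c(s\theta')$ is finite. The difference quotients of the integrand at $\theta$, in the direction $s\theta'-\theta$, increase as the step decreases. By monotone convergence their limit is integrable, and the directional derivative is nonpositive.

For $s=0$ this shows that $1+u>0$ $\nu$-a.e., because $f_c'(-1+)=\infty$, and that $0\le k<\infty$. For $s>0$ it shows that $\ell(\theta')$ converges absolutely and that $s\ell(\theta')\le k$. Let $s\uparrow1$. If $a>0$, both $(-1,0)$ and $2\theta-(-1,0)$ lie in $\Theta$. Hence $k=\ell(-1,0)=\int(1-y)\,d\nu$.

{\it Step 5: the bound.} We have
$$k+\tfrac12R(c)\lambda\Sigma\lambda+\int[f_c(u)-uy]\,d\nu=H_c(\theta)\le K .$$
Here $f_c(u)-uy=\int_0^us|f_c''(s)|\,ds$ and $|f_c''(s)|\ge rf_c'(s)/(1+s)$. So $f_c(u)-uy\ge(1\wedge u^2)/\kappa$. For $u>1/2$ this quantity is at least $ry\int_0^u\frac s{1+s}\,ds$. For $u<-1/2$ it is at least $\frac12(y-2^{\bar r})$. These inequalities bound all terms of \eqref{bound} except $\beta$. Finally
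$$\beta=k+\eta\Sigma\lambda-\int_{\{|u|\le1/2\}}(y-1)u\,d\nu-\int_{\{|u|>1/2\}}yu\,d\nu,$$
and $|y-1|\le\kappa|u|$ for $|u|\le1/2$.\hfill$\diamond$

\bigskip\noindent{\bf Proof of Lemma \ref{frozen}:}
We bound \eqref{crit} by $\kappa K$. If $a>0$, then $v=a\int u\1_{\{|u|\le1/2\}}d\nu-a\beta$, so Jensen's inequality and \eqref{bound} give $1\wedge v^2\le\kappa aK$. Since $\lambda z=u-v$, the first two terms of \eqref{crit} are at most $\kappa K$, whether or not $a>0$.

If $|v|\le1/2$, the functions $\lambda z\1_{\{|\lambda z|\le1\}}$ and $u\1_{\{|u|\le1/2\}}-v$ agree on $\{|u|\le1/2\}$ and differ by at most $2$ elsewhere. The third term is then at most $|\beta|+\kappa K$. If $|v|>1/2$, it is at most $1/a\le\kappa K$. Thus $\lambda$ is $S$-integrable.

Let $N=N(c)$, and let $\sE(G)$, $G=\lambda'\bullet S$, be a fund. Then $(0,\lambda')\in\Theta$ a.e., and $\sE(N)\sE(G)=\sE(N+G+[N,G])$. The drift rate of $N+G+[N,G]$ is $\ell(0,\lambda')-k\le0$. So $\sE(N)$ is a deflator. By \eqref{var}, $\ell(0,\lambda)=(1+v)k$, so the drift rate vanishes for $\lambda'=\lambda/(1+v)$.\hfill$\diamond$

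\bigskip\noindent{\bf Proof of Lemma \ref{lip}:}
{\it Step 1: the set $\Gamma$.} The function $Q(\theta)=\int1\wedge u_\theta^2\,d\nu$ is continuous. By \eqref{bound}, there is a constant $\kappa_*$ such that all maximizers satisfy $Q<\kappa_*K$. Let $\Pi$ be the set of rational controls with $Q<\kappa_*K$, and let
$$\Gamma=\{z:|u_\theta(z)|>1/2\mbox{ for some }\theta\in\Pi\}.$$
This set is predictable. Each maximizer is a limit of points of $\Pi$, so $|u|\le1/2$ off $\Gamma$.

To estimate $\nu(\Gamma)$ we use the classical device of a basis of maximal volume. Given a finite set $\Pi_0\subset\Pi$, choose such a basis $(\theta^i)$ of its span from among its elements. By Cramer's rule, every $\theta\in\Pi_0$ has coordinates in $[-1,1]$. So $|u_\theta|>1/2$ forces $|u_{\theta^i}|>1/(2d+2)$ for some $i$. Exhausting $\Pi$ by finite sets, we get $\nu(\Gamma)\le4(d+1)^3\kappa_*K$.

{\it Step 2: a monotonicity inequality.} From here on $\kappa$ may depend on $n$. Put $s_i=\log c_i$, $\delta=|s_1-s_2|\le2\log n$, $x_i=1+u_i$, $\bar y=y_1-y_2$ and $\bar\eta=\eta_1-\eta_2$. By \eqref{var}, the numbers $e_1=k_1-\ell_1(\theta_2)$ and $e_2=k_2-\ell_2(\theta_1)$ are nonnegative. In their sum the terms in $b$ and $h$ cancel:
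\begin{equation}\label{sum}
e_1+e_2=-\bar\eta\Sigma(\lambda_1-\lambda_2)+\int\bar y\,(x_1-x_2)\,d\nu .
\end{equation}
Since $\lambda_1-\lambda_2=\bar\eta/R(c_1)+(R(c_2)/R(c_1)-1)\lambda_2$, we have
\begin{equation}\label{diff}
\bar\eta\Sigma(\lambda_1-\lambda_2)\ge\frac{\bar\eta\Sigma\bar\eta}{2\bar r}-\kappa\delta^2\lambda_2\Sigma\lambda_2 .
\end{equation}

For the jumps let $\phi(s)=-\log U'(e^s)$. Then $\phi'(s)=R(e^s)$ and $\log y_i=\phi(s_i)-\phi(s_i+\log x_i)$. As $\phi'$ is bounded and $\phi''$ is continuous,
$$|\phi'(s+t)-\phi'(s)|\le\kappa(1\wedge|t|)\qquad\mbox{for }|s|\le\log n,\ t\in\mathbb R .$$
Put $p=\log(y_1/y_2)$ and $q=\log(x_1/x_2)$. Changing first $x_1$ to $x_2$ and then $s_1$ to $s_2$, we find
$$|p+\varrho q|\le\epsilon:=\kappa\delta(1\wedge|u_2|)\qquad\mbox{for some }\varrho\in[r,\bar r].$$
Note that $\epsilon$ is bounded. With $\zeta=|e^p-1|$ we claim that
\begin{equation}\label{elem}
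(e^p-1)(e^q-1)\le\kappa\epsilon^2-(\zeta^2\wedge\zeta)/\kappa .
\end{equation}
If $|p|\le2\epsilon$, then $|q|\le3\epsilon/r$, and both the left side and $\zeta^2$ are $O(\epsilon^2)$. If $|p|>2\epsilon$, then $p$ and $q$ have opposite signs and $|q|\ge|p|/(2\bar r)$. In that case the left side equals $-\zeta|e^q-1|$, and $|e^q-1|\ge(1\wedge\zeta)/\kappa$. This proves \eqref{elem}.

The integrand in \eqref{sum} is $x_2y_2(e^p-1)(e^q-1)$. Moreover $\int x_2y_2(1\wedge u_2^2)\,d\nu\le\kappa K$ by \eqref{bound}. Combining \eqref{sum}, \eqref{diff} and \eqref{elem}, we obtain
\begin{equation}\label{key}
e_1+\bar\eta\Sigma\bar\eta+\int x_2y_2(\zeta^2\wedge\zeta)\,d\nu\le\kappa\delta^2K .
\end{equation}
Off $\Gamma$, the functions $x_i$ and $y_i$ are bounded and bounded away from zero. So \eqref{key} contains the first estimate of the lemma.

{\it Step 3: the drift.} We have $k_1-k_2=e_1+(\ell_1-\ell_2)(\theta_2)$, and therefore
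$$m_1-m_2=-e_1+\bar\eta\Sigma\lambda_2-\int_{\Gamma^c}\bar yu_2\,d\nu-\int_\Gamma\bar yx_2\,d\nu .$$
If $\delta=0$, all terms vanish by \eqref{key}. Otherwise, the first three are bounded by $\kappa\delta K$, by \eqref{key}, \eqref{bound} and the Cauchy--Schwarz inequality. For the last one use
$$|\bar y|x_2=x_2y_2\zeta,\qquad\zeta\le\delta+\kappa(\zeta^2\wedge\zeta)/\delta,\qquad\int_\Gamma x_2y_2\,d\nu\le\kappa K .$$
Together with \eqref{key}, these bound it by $\kappa\delta K$ as well.\hfill$\diamond$

\bigskip\noindent{\bf Proof of Lemma \ref{solve}:}
Fix $n$ with $1/n<x<n$, and let $\chi$ be the projection of $\mathbb R$ onto $[U'(n),U'(1/n)]$. We first solve
\begin{equation}\label{trunc}
Y=U'(x)+\chi(Y_-)\bullet N(c),\qquad c=I(\chi(Y_-)).
\end{equation}
Split $N(c)=N^\circ(c)+((y-1)\1_\Gamma)*\mu$, where
$$N^\circ(c)=-\eta\bullet S^c+((y-1)\1_{\Gamma^c})*\tilde\mu+m\bullet A,$$
and put $\Phi(Y)=\chi(Y_-)\bullet N^\circ(c)$. By \eqref{bound} and $\nu(\Gamma)\le\kappa K$, the angle bracket of the martingale part of $\Phi(Y)$ and the variation of its drift are dominated by a multiple of $d\Lambda$.

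By Lemma \ref{lip} and Doob's inequality, there is $\epsilon>0$ such that
\begin{equation}\label{contr}
\E\sup_{t\le\tau}\big|\big(\1_D\bullet(\Phi(Y)-\Phi(Y'))\big)_t\big|^2\le\tfrac12\,\E\sup_{t<\tau}|Y_t-Y'_t|^2
\end{equation}
for all adapted c\`adl\`ag $Y,Y'$, all stopping times $\tau$, and all predictable sets $D$ with $(\1_D\bullet\Lambda)_T\le\epsilon$.

Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which $\Lambda_t-\Lambda_{\sigma_j}\ge\epsilon$ or $\mu(\{t\}\times\Gamma_t)=1$, capped at $T$. Since $\nu(\Gamma)\le\kappa K$ and $\Lambda_T<\infty$, almost surely $\sigma_j=T$ for large $j$. Suppose that $Y$ is known up to $\sigma_j$. On $(\sigma_j,\sigma_{j+1})$ equation \eqref{trunc} reads
$$dY=\1_D\,d\Phi(Y),\qquad D=\{t>\sigma_j:\Lambda_t-\Lambda_{\sigma_j}<\epsilon\}.$$
By \eqref{contr} and the contraction principle, the latter equation has a solution on $[\sigma_j,T]$ with $\sup_{t\ge\sigma_j}|Y_t-Y_{\sigma_j}|\in L^2$. We use it before $\sigma_{j+1}$. This determines $Y_-$ up to $\sigma_{j+1}$, and \eqref{trunc} then prescribes $Y_{\sigma_{j+1}}$. By induction we get a solution $Y^n$.

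Let two processes solve \eqref{trunc} up to a stopping time $\rho$ and agree up to $\sigma_j\wedge\rho$. Their difference before $\tau=\sigma_{j+1}\wedge\rho$ has a square integrable supremum, so it vanishes by \eqref{contr}. They then agree at $\tau$ as well. Thus solutions are unique up to any stopping time.

Let $\rho_n$ be the first exit time of $Y^n$ from $(U'(n),U'(1/n))$, with $\rho_n=\infty$ if there is none. On $[0,\rho_n\wedge T]$ the process $Y^n$ solves \eqref{sde}. By uniqueness it agrees there with $Y^{n+1}$, and with any solution of \eqref{sde}. Define the predictable process $c$ by $c=I(Y^n_-)$ on $[0,\rho_n\wedge T]$, and $c=1$ off the union of these intervals.

The bound \eqref{bound} is uniform in $c$, so $N(c)$ is a semimartingale on all of $[0,T]$, with jumps greater than $-1$. Hence the paths of $Y=U'(x)\sE(N(c))$ are bounded and bounded away from zero. As $Y=Y^n$ on $[0,\rho_n\wedge T]$, almost surely $\rho_n=\infty$ for large $n$. So $Y$ solves \eqref{sde}, and it is the only solution.\hfill$\diamond$

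\end{document}
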